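\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\proof}{\noindent {\textbf{Proof}}:\ }
\newcommand{\qed}{{\hspace*{0mm}\hfill $\Box$\vspace{3mm}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\LE}{L_{\mathcal{E}^2}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Boole's probability bounding problem, binomial moments, and a short proof of the Boros--Lee theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang, Alajaji, and Takahara (2019) relaxed Hailperin's linear program for Boole's union-bounding problem by aggregating its exponentially many variables into $O(n^3)$ new ones. Boros and Lee (2026) proved that the image of the nonnegative orthant under this aggregation is described by the extremal nonnegative quadratic pseudo-Boolean functions. They analyze the valid inequalities of the image and convert each of them into a nonnegative function by adding a penalty term. We give a shorter proof that produces a preimage instead. Farkas' lemma supplies weights on the whole Boolean cube, and two binomial moments show that these weights already vanish on all sets of the wrong size. The same count shows that for $n$ events the functions of $n-1$ variables suffice.
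\end{abstract}

\section{Introduction}\label{intro}

In this paper we simplify the proof of a polyhedral theorem related to a question of Boole \cite{Boole}: which values can the probability of a union of $n$ events take, if the probabilities of the single events and of their pairwise intersections are prescribed? Hailperin \cite{Hailperin} expressed the two extreme values as optima of a linear program with one variable for each cell of the Venn diagram. Kaski, Mannila, and Mohapatra \cite{KMM} recently showed that both values are NP-hard to compute from consistent data on a given family of intersections of at most two events. Efficiently computable bounds are often obtained by \emph{aggregation}, that is, by replacing Hailperin's variables with polynomially many sums of them; see \cite{BSTV} for a comparison of such bounds.

To make full use of an aggregation one has to know the cone onto which it maps the nonnegative orthant. For the binomial moment problem (see e.g., \cite{Prekopa}), which has $n$ variables, this cone is again an orthant. For the $n^2$ variables of Pr\'ekopa and Gao \cite{PG} it was determined by Qiu, Ahmed, and Dey \cite{QAD}. For the $O(n^3)$ variables of Yang, Alajaji, and Takahara \cite{YAT} it is given by the main theorem of Boros and Lee \cite[Theorem 8]{BL}, in terms of nonnegative quadratic pseudo-Boolean functions. Their proof, the only one we are aware of, works with inequalities. The obstacle on that route is that a valid inequality need not come from a function that is nonnegative on the whole cube, so the function has to be corrected.

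Our observation is that if one works with points, then nothing has to be corrected. We disregard the cardinality restrictions in the definition of the aggregation, and find that every nonnegative solution of the relaxed equations obeys them anyway. In Section \ref{main} this gives the full theorem in a few lines. In Section \ref{fewer}, which is not needed for that proof, we use the same count to eliminate one Boolean variable from the description.

The ingredients are known. Our Lemma \ref{farkas} is the standard duality for the correlation cone (see e.g., \cite{DL,Pitowsky}). The square $(|S|-k)^2$ that we use is the penalty function of \cite{BL}, and our argument is a primal counterpart of theirs. That a first and a second moment can force every term of a decomposition onto a hyperplane is also the idea behind Burer's completely positive reformulation of quadratic programs \cite{Burer}.

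\section{Notation and terminology}\label{notation}

We mostly keep the notation of \cite{BL}. Let $n\geq 2$, $V=\{1,\dots,n\}$, and $\Omega=2^V\setminus\{\emptyset\}$. We write $\Omega^j$ for the family of $j$-element subsets of $V$, where $0\leq j\leq n$, and put $\Sigma=\Omega^0\cup\Omega^1\cup\Omega^2$. If $x_S$ stands for the probability that exactly the events with indices in $S$ occur, and $p_Q$ is the prescribed probability that all events with indices in $Q$ occur, then Hailperin's model, with $x_\emptyset$ left out, reads
\begin{equation}\label{hailperin}
\max/\min\left\{\sum_{S\in\Omega}x_S ~\left|~ \sum_{S\supseteq Q}x_S=p_Q ~~\forall~ Q\in\Omega^1\cup\Omega^2,~~ \bx\in\RR_+^\Omega\right.\right\}.
\end{equation}
For consistent data the minimum, and the maximum truncated at $1$, answer Boole's question.

For $S\subseteq V$ let $\chi_S\in\{0,1\}^V$ be the characteristic vector of $S$, and define $\ba^S\in\{0,1\}^\Sigma$ by letting $a^S_Q=1$ exactly when $Q\subseteq S$. Each $\alpha\in\RR^\Sigma$ defines a \emph{quadratic pseudo-Boolean function} (QPBF) on $\{0,1\}^V$, namely
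\begin{equation}\label{qpbf}
F_\alpha(\bZ)=\sum_{Q\in\Sigma}\alpha_Q\prod_{i\in Q}Z_i, \qquad\text{so that}\qquad F_\alpha(\chi_S)=\alpha^T\ba^S.
\end{equation}
The coefficient vectors of the nonnegative QPBFs therefore form a polyhedral cone. It contains no line, because a multilinear polynomial that vanishes on $\{0,1\}^V$ is zero. We let $\cG$ consist of one function from each extreme ray of this cone.

We quote only two textbook facts (see \cite[Chapters 7 and 8]{Schrijver}):
\begin{itemize}
\item A polyhedral cone that contains no line is generated by its finitely many extreme rays. Thus every nonnegative QPBF is a nonnegative combination of members of $\cG$.
\item Farkas' lemma: a vector $\bu$ is a nonnegative combination of a finite set $A$ of vectors if and only if $\alpha^T\bu\geq 0$ for every $\alpha$ that satisfies $\alpha^T\ba\geq 0$ for all $\ba\in A$.
\end{itemize}

\section{The Aggregation by Yang et al.}\label{main}

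The aggregation of \cite{YAT} is the linear mapping $\LE:\RR^\Omega\to\RR^N$, where $N=n+(n-1)\binom n2$, that sends $\bx$ to the vector $\by$ with coordinates
\begin{equation}\label{aggregation}
y^1_{\{i\}}=x_{\{i\}}\quad (i\in V),\qquad
y^k_Q=\sum_{\substack{S\in\Omega^k\\ S\supseteq Q}}x_S\quad (Q\in\Omega^2,~2\leq k\leq n).
\end{equation}
As in \cite{BL}, for every $\by\in\RR^N$ and $2\leq k\leq n$ we complete the coordinates $y^k_Q$, $Q\in\Omega^2$, to a vector $\by^k\in\RR^\Sigma$ by setting
\begin{equation}\label{completion}
y^k_{\{i\}}=\frac{1}{k-1}\sum_{\substack{Q\in\Omega^2\\ i\in Q}}y^k_Q\quad(i\in V),\qquad
y^k_\emptyset=\frac{1}{\binom k2}\sum_{Q\in\Omega^2}y^k_Q.
\end{equation}
The cone of Boros and Lee is
\[
U^2=\left\{\by\in\RR^N ~\left|~
\begin{array}{rl}
y^1_{\{i\}}\geq 0 & \forall~ i\in V,\\[1mm]
\alpha^T\by^k\geq 0 & \forall~ F_\alpha\in\cG,~ 2\leq k\leq n
\end{array}\right.\right\}.
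\]
Let us first spell out what Farkas' lemma says about these inequalities. Set sizes play no role in it.

\begin{lemma}\label{farkas}
A vector $\bu\in\RR^\Sigma$ satisfies $\alpha^T\bu\geq 0$ for all $F_\alpha\in\cG$ if and only if $\bu=\sum_{S\subseteq V}w_S\ba^S$ for some reals $w_S\geq 0$.
\end{lemma}

\proof
Apply Farkas' lemma to $A=\{\ba^S\mid S\subseteq V\}$. By \eqref{qpbf} the vectors $\alpha$ to be tested are those with $F_\alpha\geq 0$, and $\cG$ generates these functions.
\qed

\begin{theorem}[Boros and Lee \cite{BL}]\label{BLtheorem}
\[
\LE(\RR_+^\Omega)~=~U^2.
\]
\end{theorem}

\proof
Let $\by=\LE(\bx)$ with $\bx\geq 0$. A $k$-element set contains $\binom k2$ pairs, $k-1$ of them through each of its elements. Hence \eqref{aggregation} and \eqref{completion} give $\by^k=\sum_{S\in\Omega^k}x_S\ba^S$ for $k\geq 2$, and $\by\in U^2$ by Lemma \ref{farkas}.

Conversely, let $\by\in U^2$ and $2\leq k\leq n$. By Lemma \ref{farkas} we have $\by^k=\sum_{S\subseteq V}w_S\ba^S$ with all $w_S\geq 0$. Adding up the coordinates $Q\in\Omega^j$ we obtain
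\begin{equation}\label{count}
\sum_{S\subseteq V}\binom{|S|}{j}w_S~=~\sum_{Q\in\Omega^j}y^k_Q~=~\binom kj y^k_\emptyset\qquad\text{for } j=0,1,2,
\end{equation}
where the second equality holds by \eqref{completion} (for $j=1$ each pair is counted twice, and $\frac{2}{k-1}\binom k2=k$). Since $1$, $t$, and $\binom t2$ span the polynomials of degree at most two, $\sum_S g(|S|)w_S=g(k)y^k_\emptyset$ for every such polynomial $g$. In particular
\[
\sum_{S\subseteq V}(|S|-k)^2w_S~=~0,
\]
so $w_S=0$ unless $|S|=k$. Put $x_S=w_S$ for $S\in\Omega^k$. Doing so for each $k$, and putting $x_{\{i\}}=y^1_{\{i\}}$, we get a vector $\bx\geq 0$ with $\LE(\bx)=\by$.
\qed

In probabilistic terms, if $y^k_\emptyset>0$ and a set $S$ is drawn with probability $w_S/y^k_\emptyset$, then by \eqref{count} its size has the same first two binomial moments as the constant $k$. It thus has mean $k$ and variance zero.

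Let us compare this with the proof in \cite{BL}, using the numbering of its arXiv version. That proof rests on the same two textbook facts, the second in the form that a finitely generated cone is determined by its valid inequalities, and its Lemma 6 corresponds to \eqref{qpbf}. It has three further steps:
\begin{itemize}
\item[(a)] every facet of the image is shown to be homogeneous and to involve a single value of $k$ (Lemma 5, by the argument of Lemma 2);
\item[(b)] the function $(k-\sum_iZ_i)^2$ is expanded, and its linear form is shown to vanish under the substitution \eqref{completion} (Lemma 7);
\item[(c)] the function of a valid inequality is minimized over the cube, and a negative minimum is used as the weight of a penalty term that makes the function nonnegative while preserving the inequality (Theorem 8).
\end{itemize}
Steps (a) and (c) are absent above, and the count \eqref{count} takes the place of (b). We never have to consider the facets of the image, or the different functions that represent the same inequality.

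As in \cite{BL}, it follows that the aggregated model
\begin{equation}\label{model}
\begin{array}{rl}
\max/\min & \displaystyle\sum_{i\in V}y^1_{\{i\}}+\sum_{k=2}^n y^k_\emptyset\\[5mm]
s.t. & \displaystyle\sum_{k=|Q|}^n y^k_Q=p_Q \quad\forall~ Q\in\Omega^1\cup\Omega^2,\qquad \by\in U^2
\end{array}
\end{equation}
loses no information.

\begin{corollary}
The mapping $\LE$ sends the feasible set of \eqref{hailperin} onto that of \eqref{model} and preserves the objective value. Hence the two problems have the same minimum and the same maximum.
\end{corollary}

\proof
The substitution $\by=\LE(\bx)$ turns the objective function and the equations of \eqref{model} into those of \eqref{hailperin}. By Theorem \ref{BLtheorem}, $\by$ ranges over $U^2$ as $\bx$ ranges over $\RR_+^\Omega$.
\qed

\section{A Description with $n-1$ Boolean Variables}\label{fewer}

A set of known size is determined by its intersection with $V'=V\setminus\{n\}$, which suggests running the proof on $V'$. Let $\cG'$ be defined like $\cG$, but for functions of the variables $Z_i$, $i\in V'$. We regard its members as functions $F_\alpha$ with $\alpha_Q=0$ whenever $n\in Q$.

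\begin{theorem}\label{smaller}
Theorem \ref{BLtheorem} remains true if $\cG$ is replaced by $\cG'$ in the definition of $U^2$.
\end{theorem}

\proof
The members of $\cG'$ are nonnegative, so their inequalities hold on $U^2=\LE(\RR_+^\Omega)$. Conversely, let $\by$ satisfy the new system, and fix $2\leq k\leq n$. Lemma \ref{farkas}, applied to $V'$, gives reals $w_T\geq 0$, $T\subseteq V'$, such that $y^k_Q=\sum_{T\supseteq Q}w_T$ for all $Q\in\Sigma$ with $n\notin Q$.

Put $r=y^k_{\{n\}}$. By \eqref{completion} the coordinates $y^k_Q$ with $n\in Q\in\Omega^j$ add up to $0$, $r$, and $(k-1)r$ for $j=0,1,2$, respectively. We subtract these from the second equality of \eqref{count}, which holds for every $\by\in\RR^N$, and get
\[
\sum_{T\subseteq V'}\binom{|T|}{j}w_T~=~\binom kj(y^k_\emptyset-r)+\binom{k-1}{j}r\qquad\text{for } j=0,1,2.
\]
Taking a linear combination as before, we find $\sum_T(|T|-k)(|T|-k+1)w_T=0$. A product of two consecutive integers is nonnegative, so $w_T=0$ unless $|T|\in\{k-1,k\}$.

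The map $S\mapsto S\cap V'$ is a bijection from $\Omega^k$ to the subsets of $V'$ of these two sizes. Put $x_S=w_{S\cap V'}$ for $S\in\Omega^k$. Then $\sum_{S\in\Omega^k}x_S\ba^S$ agrees with $\by^k$ in all coordinates $Q$ with $n\notin Q$. Both vectors satisfy the first equation of \eqref{completion}, which for $i\in V'$ expresses the coordinate $\{i,n\}$ in terms of those coordinates. Hence they agree on all of $\Omega^2$. Doing so for each $k$, and putting $x_{\{i\}}=y^1_{\{i\}}$, we again get $\bx\geq 0$ with $\LE(\bx)=\by$.
\qed

\section{Conclusions}

We derived the theorem of Boros and Lee from Farkas' lemma and one count. The inequalities of $U^2$ say that each $\by^k$ comes from nonnegative weights on the subsets of $V$, and the equations \eqref{completion} force those weights onto the subsets of size $k$. Two remarks indicate the scope of this argument.

\begin{remark}
The proof extends to data on intersections of up to $m$ events, where $2\leq m\leq n$. Let $\Sigma$ consist of all sets of size at most $m$, and define $\ba^S$, $F_\alpha$, and $\cG$ accordingly. Then for $1\leq k\leq n$ a vector $\bu\in\RR^\Sigma$ is a nonnegative combination of the vectors $\ba^S$, $S\in\Omega^k$, if and only if
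\[
\alpha^T\bu\geq 0\quad\forall~F_\alpha\in\cG\qquad\text{and}\qquad\sum_{Q\in\Omega^j}u_Q=\binom kj u_\emptyset\quad\text{for } j=1,2.
\]
Indeed, each of these vectors $\ba^S$ satisfies the conditions. For the converse, Lemma \ref{farkas} keeps its proof, and the two equations are all that \eqref{count} requires.
\end{remark}

\begin{remark}
The second moment cannot be spared. For $n=2$, unit weights on $\emptyset$ and $V$ give the same coordinates $u_Q$, $|Q|\leq 1$, as unit weights on $\{1\}$ and $\{2\}$. Thus for the coarser aggregation of \cite{PG} the weights supplied by Farkas' lemma may lie on sets of the wrong size, and the theorem of \cite{QAD} needs a further argument.
\end{remark}

\end{document}
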